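\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\mr}{\operatorname{maxrk}}

\title{A Linear Barrier for Rank Methods on Two-Slice Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Brand, Kaski, and Wang (2026) showed that, in every constant order, the two-slice rank of a tensor bounds its multiplicative complexity from below up to a constant factor. Generic tensors have quadratic two-slice rank, so this is a possible route to superlinear circuit lower bounds. From order four on, neither the barrier of Efremenko, Garg, Oliveira, and Wigderson (ITCS~2018) nor the cactus barrier prevents a linear rank method from proving a quadratic bound in this way.

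We show that, over any infinite field and in any order, no linear rank method certifies two-slice rank above ten times the number of indeterminates. For constant order this is tight up to a constant factor, and a similar bound holds for the two-slice strength of polynomials. The barrier extends to multiplicative complexity itself and to nonlinear methods: in characteristic zero and constant order, every matrix of bounded-degree polynomials in the entries of a tensor attains any fixed fraction less than one of its maximum rank at a tensor of linear multiplicative complexity. We also prove that the Chow rank of cubics is NP-hard to compute over every field, which settles the case of two-slice strength left open by Brand, Kaski, and Wang.
\end{abstract}

\maketitle

\section{Introduction}

By a theorem of Strassen~\cite{Strassen}, the number $L(f)$ of nonscalar multiplications needed to compute a $3$-tensor $f$ agrees with the rank of $f$ up to a constant factor. In higher orders, tensor rank can be much larger than $L$. Brand, Kaski, and Wang~\cite{BKW} found a substitute among the partition ranks of Naslund~\cite{Naslund}. View a $d$-tensor as a set-multilinear polynomial in $d$ modes of indeterminates. A \emph{two-slice} is a tensor $\alpha\beta g$, where $\alpha$ and $\beta$ are linear forms in two different modes and $g$ is a tensor in the other modes. The \emph{two-slice rank} $R_{d-2,1,1}(f)$ is the least number of two-slices that sum to $f$.

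\begin{theorem}[Brand, Kaski, and Wang~\cite{BKW}]\label{thm:bkw}
If $f$ is a $d$-tensor with $d\geq 3$, then
\[
R_{d-2,1,1}(f)\leq (d+1)^2d(d-1)\cdot L(f)\,.
\]
\end{theorem}

They prove a similar bound for the \emph{two-slice strength} $S_{d-2,1,1}(f)$ of a homogeneous polynomial of degree $d$. Here the summands $\alpha\beta g$, which we also call two-slices, are products of arbitrary forms of degrees $1$, $1$, and $d-2$. A generic tensor in $(\F^m)^{\otimes d}$ has two-slice rank $\Theta(m^2)$, and Brand, Kaski, and Wang propose to look for superlinear bounds for specific tensors. Their main example is
\[
\mathrm{HYP}_n=\sum_{i,j,k,\ell\in[n]}X_{i,j,k}Y_{i,j,\ell}Z_{i,k,\ell}W_{j,k,\ell}\,.
\]
The hyperclique conjecture behind this example has since been refuted~\cite{ALPPW,CIMY,Fischer}, but this does not exclude a bound superlinear in $n^3$.

The standard tool for bounding the length of a sum from below is a \emph{linear rank method}. One chooses a linear map $M$ from tensors (or forms) to matrices of any size, and sets
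\[
\rho(M)=\max\{\rk M(u): u\text{ is a two-slice}\}\,.
\]
For $M\neq 0$, subadditivity of matrix rank gives
\begin{equation}\label{eq:method}
R_{d-2,1,1}(f)\geq \frac{\rk M(f)}{\rho(M)}\,,
\end{equation}
and likewise for strength. Flattenings, Koszul and Young flattenings, and partial derivatives with or without shifts are all of this form. For ordinary tensor rank, their power is limited as follows.

\begin{theorem}[Efremenko, Garg, Oliveira, and Wigderson~\cite{EGOW}]\label{thm:egow}
In characteristic zero, no linear rank method certifies that a tensor in $(\F^m)^{\otimes d}$ has tensor rank above $2^dm^{\lfloor d/2\rfloor}$.
\end{theorem}

For $d=3$, two-slice rank is tensor rank, so this is a linear barrier. For $d\geq 4$ it says nothing about two-slice rank, which never exceeds $m^2$. The cactus barrier does not exclude quadratic bounds either (cf.~Remark~\ref{rem:cactus}). One could therefore hope that passing to four or more modes lets rank methods prove superlinear circuit lower bounds through Theorem~\ref{thm:bkw}.

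\subsection*{Our Results}

We show that it does not. Write $\mr(M)=\max_f\rk M(f)$.

\begin{theorem}[Main; Linear barrier for two-slice rank and strength]\label{thm:main}
Let $\F$ be an infinite field and let $d\geq 3$.
\begin{enumerate}
\item Every linear matrix-valued map $M$ on the $d$-tensors with modes of sizes $m_1,\ldots,m_d\geq 1$, where $q=m_1+\cdots+m_d$, satisfies
\[
\mr(M)\leq(8q+2d)\cdot\rho(M)\leq 10q\cdot\rho(M)\,.
\]
\item Every linear matrix-valued map $M$ on $\F[X_1,\ldots,X_q]_d$ satisfies
\[
\mr(M)\leq(8q+4)\cdot\rho(M)\,.
\]
\end{enumerate}
\end{theorem}

The order $d$ may grow with $q$. For constant $d$, the best bound that \eqref{eq:method} can give in $(\F^m)^{\otimes d}$ is thus $\Theta(m)$, since a flattening already gives $m$ (cf.~Remark~\ref{rem:tight}). For $\mathrm{HYP}_n$, no choice of $M$ certifies more than $32n^3+8$.

There are three natural ways to try to get around Theorem~\ref{thm:main}. One can use more of the circuit than its first layer of products, bound the rank on a whole sum at once instead of term by term, or let $M$ be nonlinear. Our second result applies to all three together, provided that $M$ has bounded degree and the method relies on a constant-factor gap in rank.

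\begin{theorem}[Linear barrier for multiplicative complexity]\label{thm:circuits}
Let $\F$ have characteristic zero. For all $d\geq3$, $k\geq1$, and $0<\varepsilon<1$ there is a constant $C=C(d,k,\varepsilon)$ with the following property. Let $M(f)$ be a matrix of any size whose entries are polynomials of degree at most $k$ in the coefficients of $f\in(\F^m)^{\otimes d}$. Then some $g\in(\F^m)^{\otimes d}$ satisfies
\[
L(g)\leq Cm\qquad\text{and}\qquad \rk M(g)\geq(1-\varepsilon)\cdot\mr(M)\,.
\]
The same holds with $\F[X_1,\ldots,X_m]_d$ in place of $(\F^m)^{\otimes d}$.
\end{theorem}

Here $L$ does not charge for additions or scalar multiples. The linear dependence on $m$ is optimal, and neither the bound on the degree nor the condition $\varepsilon>0$ can be dropped (cf.~Remark~\ref{rem:necessary}).

Finally, Brand, Kaski, and Wang show that two-slice strength is NP-hard to compute for $d\geq4$ in characteristic zero. They leave open the case $d=3$, where $S_{1,1,1}$ is the Chow rank~\cite[Remark~1]{BKW}. We settle it by a short argument that is independent of the barrier.

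\begin{theorem}[NP-hardness of two-slice strength for degree $d=3$]\label{thm:chow}
Over every field, it is $\mathrm{NP}$-hard to compute $S_{1,1,1}(f)$ for a multilinear cubic form $f$ with coefficients in $\{0,1\}$, given by its list of monomials.
\end{theorem}

\subsection*{Overview of Techniques}

Suppose that $M$ has rank at most $\rho$ on all two-slices, and fix two modes. The decomposition behind Theorem~\ref{thm:egow} shows that, after discarding few rows and columns,
\begin{equation}\label{eq:overview}
M(\alpha\beta g)=P(\alpha,\beta)\,Q(g)+P'(g)\,Q'(\alpha,\beta)\,,
\end{equation}
where both products have inner dimension at most $\rho$. Each of the two parts can have rank $m^2\rho$ on a general tensor, which is why one pair of modes gives no barrier.

We compare these decompositions for overlapping pairs. Regard $M$ as a tensor with $d+2$ modes, and consider its flattenings that separate the row mode from the column mode. We show that, after discarding a few more rows and columns, the two parts of \eqref{eq:overview} behave in opposite ways. Moving either of the two fixed modes to the row side strictly lowers the flattening rank of the first part, and strictly raises that of the second, unless the part is zero. No nonzero tensor can do both, and it follows that two pairs sharing a mode split $M$ in the same way. Along a path through all the modes we thus obtain a single splitting. Moving the modes across one at a time then shows that each part has rank at most $\rho$ on every input.

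For Theorem~\ref{thm:circuits}, we use Theorem~\ref{thm:main} greedily to find a sum of $O(m)$ two-slices at which $M$ has a constant fraction of its maximum rank. The products $\alpha\beta$ in this sum serve as a new mode of size $O(m)$, which allows induction on $d$. A power-series expansion of a Schur complement raises the constant fraction to $1-\varepsilon$ and handles polynomial entries.

Sections~\ref{sect:linear}, \ref{sect:circuits}, and~\ref{sect:hard} prove Theorems~\ref{thm:main}, \ref{thm:circuits}, and~\ref{thm:chow}, respectively.

\subsection*{Related Work}

The closest earlier results are the barriers for tensor rank and Waring rank in~\cite{EGOW}, and their extensions by Garg, Makam, Oliveira, and Wigderson~\cite{GMOW}. Lemma~\ref{lem:split} below is an instance of their decomposition. The cactus barrier~\cite{Buczynski,Galazka} explains such results geometrically: linear rank methods cannot distinguish spans of $r$ points from spans of schemes of length $r$. For two-slice rank in constant order $d\geq4$, Theorem~\ref{thm:main} is stronger than this barrier by a factor $\Omega(m)$. For general circuits, limitations are known for particular maps $M$, such as shifted partial derivatives~\cite{ELSW}. Dole\v{z}\'alek and Micha{\l}ek~\cite{DM} use matrices with nonlinear entries to get past the cactus barrier.

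Our barriers concern matrix-rank arguments only. In particular, they do not apply to arguments through the asymptotic spectrum of tensors, and they are consistent with the recently announced superlinear lower bound $\omega=9/4$ for matrix multiplication~\cite{OpenAI} (see the account in~\cite{WCLG}).

Several ingredients have familiar sources. Lemma~\ref{lem:thinning} is a crude form of the Harder--Narasimhan filtration for Kronecker modules, and Lemma~\ref{lem:drop} is modelled on strong subadditivity of entropy. Greedy rank augmentation appears in the approximation schemes for commutative and algebraic rank~\cite{BBJP,BJP}. Lemma~\ref{lem:subst} adapts to Chow rank the substitution argument that H{\aa}stad~\cite{Hastad} uses for tensor rank, and our reduction starts from a theorem of Peeters~\cite{Peeters}.

\section{Linear Rank Methods and Two-Slice Rank}\label{sect:linear}

In this section $\F$ is an infinite field. We first split $M$ at one pair of modes (Lemma~\ref{lem:split}), then show how to make the splittings for different pairs agree (Lemma~\ref{lem:glue}), and finally prove Theorem~\ref{thm:main}.

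\subsection*{Preliminaries---matrix-valued maps as tensors}

\subsubsection*{Notation.}
All vector spaces are finite-dimensional, and we reorder tensor factors freely. Let $V_j$ be the space of linear forms in mode $j$, so that $\dim V_j=m_j$ and the $d$-tensors form the space $V_1\otimes\cdots\otimes V_d$. We regard a matrix as an element of $A\otimes B$, with its columns in $A$ and its rows in $B$. Writing $V_S^*=\bigotimes_{j\in S}V_j^*$ for $S\subseteq[d]$, a linear matrix-valued map is a tensor
\[
M\in A\otimes V_{[d]}^*\otimes B\,.
\]

\subsubsection*{Supports and Flattenings.}
Let $U$ be a subspace of the product of some of these $d+2$ factors. We say that $M$ is \emph{supported on} $U$ if it lies in the tensor product of $U$ with the remaining factors. Let $h_M(S)$ be the rank of the flattening of $M$ that separates $A\otimes V_S^*$ from $B\otimes V_{[d]\setminus S}^*$. This is the least dimension of a subspace of either side on which $M$ is supported. The columns of all values of $M$ span a space of dimension $h_M(\emptyset)$, and their rows span one of dimension $h_M([d])$. Hence
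\begin{equation}\label{eq:ends}
\mr(M)\leq\min\{h_M(\emptyset),\,h_M([d])\}\,.
\end{equation}
We also use the following observation, obtained by expanding a basis of $U$ in a basis of $V_j^*$:
\begin{equation}\label{eq:expand}
\text{every $U\subseteq E\otimes V_j^*$ lies in $E_0\otimes V_j^*$ for some $E_0\subseteq E$ with $\dim E_0\leq m_j\dim U$.}
\end{equation}

\subsubsection*{Quotients.}
For subspaces $A_0\subseteq A$ and $B_0\subseteq B$, let $\bar M$ be the induced map with values in $(A/A_0)\otimes(B/B_0)$. In suitable bases this deletes $\dim A_0$ rows and $\dim B_0$ columns, so
\begin{equation}\label{eq:quotient}
\mr(M)\leq\mr(\bar M)+\dim A_0+\dim B_0\,.
\end{equation}
If $M$ is supported on $U$, then $\bar M$ is supported on the image of $U$. In particular, $h_{\bar M}\leq h_M$.

\subsection*{Splitting at a Pair of Modes}

\begin{lemma}[Splitting at one pair, after~\cite{EGOW,GMOW}]\label{lem:split}
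Let $i\neq j$ and $\rho=\rho(M)$. Then $M=N+\Lambda+\Gamma$, where
\begin{enumerate}
\item the values of $N$ lie in $A_0\otimes B+A\otimes B_0$ for subspaces $A_0\subseteq A$ and $B_0\subseteq B$, each of dimension at most $(1+m_i+m_j)\rho$,
\item $\Lambda$ is supported on a subspace of $A\otimes V_i^*\otimes V_j^*$ of dimension at most $\rho$, and
\item $\Gamma$ is supported on a subspace of $B\otimes V_i^*\otimes V_j^*$ of dimension at most $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $M\neq0$. Let $x=(\alpha,\beta,g)$ range over $V_i\times V_j\times\bigotimes_{\ell\neq i,j}V_\ell$. The matrix $\Psi(x)=M(\alpha\beta g)$ is trilinear and determines $M$. Choose a point $p$ at which $\Psi$ has its maximum rank $r\leq\rho$, and an $r\times r$ submatrix $D$ of $\Psi$ that is invertible at $p$. Since $\F$ is infinite, all larger minors of $\Psi$ are zero polynomials. Thus $\Psi=CD^{-1}E$, where $C$ and $E$ consist of the columns and the rows of $\Psi$ that meet $D$.

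Substitute $p+x$ for $x$ and expand $CD^{-1}$ and $E$ as power series in $x$. The part of $\Psi(p+x)$ that has degree one in each of $\alpha,\beta,g$ is $\Psi(x)$. Comparing these parts gives
\[
\Psi(x)=\sum_{I\subseteq\{\alpha,\beta,g\}}P_I\,Q_I\,,
\]
where $P_I$ has $r$ columns and is multilinear in the arguments in $I$, and $Q_I$ has $r$ rows and is multilinear in the other arguments.

Let $\Lambda$ be the term with $I=\{\alpha,\beta\}$. It is supported on the span of the $r$ columns of $P_I$, viewed as elements of $A\otimes V_i^*\otimes V_j^*$. Let $\Gamma$ be the term with $I=\{g\}$, which is likewise supported on the span of the rows of $Q_I$. Let $N$ be the sum of the other six terms. In three of them, $P_I$ is constant, linear in $\alpha$, or linear in $\beta$. The columns of all values of these three factors span a space $A_0$ of dimension at most $(1+m_i+m_j)r$. In the last three terms the same holds for the rows of $Q_I$, which gives $B_0$.
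\end{proof}

\subsection*{Thin Subspaces}

Call a subspace $U\subseteq A\otimes V$ \emph{thin} if
\[
\dim\bigl(U\cap(W\otimes V)\bigr)<\dim W\qquad\text{for every nonzero subspace $W\subseteq A$.}
\]
We use the same definition with $B$ in place of $A$. Small subspaces become thin after a small quotient.

\begin{lemma}[Thinning]\label{lem:thinning}
For any subspaces $U_j\subseteq A\otimes V_j^*$, where $j$ ranges over a subset of $[d]$, there is a subspace $A_1\subseteq A$ with $\dim A_1\leq\sum_j\dim U_j$ such that the image of each $U_j$ in $(A/A_1)\otimes V_j^*$ is thin.
\end{lemma}

\begin{proof}
If some $U_j$ is not thin, choose $W\neq0$ with $\dim(U_j\cap(W\otimes V_j^*))\geq\dim W$. Replace $A$ by $A/W$ and all the subspaces by their images. This lowers $\dim A$ by $\dim W$, and it lowers $\sum_j\dim U_j$ by at least as much. Repeat until all the subspaces are thin.
\end{proof}

The next lemma shows that thinness controls a flattening rank no matter which further factors accompany $A$.

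\begin{lemma}[Strict drop of flattening rank]\label{lem:drop}
Let $U\subseteq A\otimes V$ be thin, let $Y$ and $Z$ be vector spaces, and let $0\neq T\in U\otimes Y\otimes Z$. Then the rank of $T$ in $(A\otimes V\otimes Y)\otimes Z$ is strictly smaller than its rank in $(A\otimes Y)\otimes(V\otimes Z)$.
\end{lemma}

\begin{proof}
Let $K\subseteq A\otimes V\otimes Y$ and $W\subseteq A\otimes Y$ be the column spaces of the two flattenings. Then $W\neq0$, $K\subseteq U\otimes Y$, and $K\subseteq W\otimes V$.

Fix a basis $y_1,\ldots,y_s$ of $Y$. For $t\in[s]$, consider the elements of $W$ that involve only $y_1,\ldots,y_t$, and let $W_t\subseteq A$ be the space of their coefficients at $y_t$. Define $K_t\subseteq A\otimes V$ from $K$ in the same way. These spaces are the successive quotients of filtrations of $W$ and $K$, so
\[
\dim W=\sum_{t\in[s]}\dim W_t\qquad\text{and}\qquad\dim K=\sum_{t\in[s]}\dim K_t\,.
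\]
From $K\subseteq U\otimes Y$ we get $K_t\subseteq U$. Next, let $\kappa\in K$ involve only $y_1,\ldots,y_t$, and write $\kappa=\sum_iw_i\otimes v_i$ for a basis $(v_i)$ of $V$. Each $w_i$ lies in $W$ and involves only $y_1,\ldots,y_t$. Hence $K_t\subseteq U\cap(W_t\otimes V)$. By thinness, $\dim K_t\leq\dim W_t$, with strict inequality whenever $W_t\neq0$. Since $W\neq0$, summing over $t$ gives $\dim K<\dim W$.
\end{proof}

In our notation, Lemma~\ref{lem:drop} and its counterpart for $B$ say the following. If $0\neq T\in A\otimes V_{[d]}^*\otimes B$ and $j\notin S$, then
\begin{align}
h_T(S\cup\{j\})&<h_T(S)&&\text{if $T$ is supported on a thin subspace of $A\otimes V_j^*$,}\label{eq:down}\\
h_T(S\cup\{j\})&>h_T(S)&&\text{if $T$ is supported on a thin subspace of $B\otimes V_j^*$.}\label{eq:up}
\end{align}
Here we take $Y=V_S^*$ for \eqref{eq:down} and $Y=V^*_{[d]\setminus(S\cup\{j\})}$ for \eqref{eq:up}.

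\begin{lemma}[Main; Thin splittings agree]\label{lem:glue}
Let $U_j\subseteq A\otimes V_j^*$ and $U_j'\subseteq B\otimes V_j^*$ be thin for all $j\in[d]$. Suppose that for each $j\in[d-1]$ we have $M=\Lambda_j+\Gamma_j$, where $\Lambda_j$ is supported on both $U_j$ and $U_{j+1}$, and $\Gamma_j$ is supported on both $U'_j$ and $U'_{j+1}$. Then
\[
\mr(M)\leq h_{\Lambda_1}(\{1,2\})+h_{\Gamma_1}(\{3,\ldots,d\})\,.
\]
\end{lemma}

\begin{proof}
For $2\leq j\leq d-1$, the tensor
\[
T=\Lambda_{j-1}-\Lambda_j=\Gamma_j-\Gamma_{j-1}
\]
is supported on both $U_j$ and $U_j'$. If it were nonzero, then \eqref{eq:down} and \eqref{eq:up} would contradict each other. Thus all the $\Lambda_j$ are equal, and so are all the $\Gamma_j$.

It follows that $\Lambda_1$ is supported on every $U_j$. Adding the modes $3,\ldots,d$ one at a time, \eqref{eq:down} gives $h_{\Lambda_1}([d])\leq h_{\Lambda_1}(\{1,2\})$, which also holds if $\Lambda_1=0$. In the same way, \eqref{eq:up} gives $h_{\Gamma_1}(\emptyset)\leq h_{\Gamma_1}(\{3,\ldots,d\})$. Now apply \eqref{eq:ends} to $\Lambda_1$ and $\Gamma_1$.
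\end{proof}

\subsection*{The Barrier}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\rho=\rho(M)$. We start with tensors. For each $j\in[d-1]$, Lemma~\ref{lem:split} for the pair $j,j+1$ gives $M=N_j+\Lambda_j+\Gamma_j$. Let $A_0$ and $B_0$ be the sums over $j$ of the subspaces in the first item of the lemma.By \eqref{eq:expand}, $\Lambda_j$ is supported on a subspace of $A\otimes V_j^*$ of dimension at most $m_{j+1}\rho$, and also on a subspace of $A\otimes V_{j+1}^*$ of dimension at most $m_j\rho$. For each $j\in[d]$, let $U_j$ be the sum of the one or two subspaces of $A\otimes V_j^*$ that arise in this way. Then
\[
\dim A_0\leq(d-1+2q)\rho\qquad\text{and}\qquad\sum_{j\in[d]}\dim U_j\leq2q\rho\,.
\]
Define $U_j'\subseteq B\otimes V_j^*$ from the $\Gamma_j$ in the same way. The same bounds hold for $B_0$ and the $U_j'$.

Take the quotient by $A_0$ and $B_0$, which sends every $N_j$ to zero. Then apply Lemma~\ref{lem:thinning} on each side to the images of the $U_j$ and the $U_j'$. In total we lose at most $(d-1+4q)\rho$ dimensions on each side, and the resulting map $\bar M$ satisfies the hypothesis of Lemma~\ref{lem:glue}. The two flattening ranks in that lemma are at most $\rho$ by Lemma~\ref{lem:split}. By \eqref{eq:quotient},
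\[
\mr(M)\leq2\rho+2(d-1+4q)\rho=(8q+2d)\rho\,.
\]

Now let $M$ be defined on $\F[X_1,\ldots,X_q]_d$. Put $V=\F[X_1,\ldots,X_q]_1$, and let $\hat M$ be the composition of $M$ with the multiplication map $V^{\otimes d}\to\F[X_1,\ldots,X_q]_d$. This map is onto and takes two-slices to two-slices, so $\mr(\hat M)=\mr(M)$ and $\rho(\hat M)\leq\rho$.

Apply Lemma~\ref{lem:split} to $\hat M$ for the pair $1,2$ only. Since $\hat M$ is invariant under permutations of the modes, permuting this decomposition gives one for each pair $j,j+1$. All of them use the same spaces $A_0$ and $B_0$, of dimension at most $(1+2q)\rho$. Moreover, we can take every $U_j$ to be one and the same subspace $U\subseteq A\otimes V^*$, namely the sum of the two subspaces that \eqref{eq:expand} gives for $\Lambda_1$. It has dimension at most $2q\rho$, and it suffices to apply Lemma~\ref{lem:thinning} to $U$ alone. The same goes for the $U_j'$. We lose at most $(1+4q)\rho$ dimensions on each side, and so $\mr(M)\leq2\rho+2(1+4q)\rho=(8q+4)\rho$.
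\end{proof}

\begin{remark}\label{rem:tight}
A flattening attains $\mr(M)/\rho(M)\geq m$ on $(\F^m)^{\otimes d}$. Let $e=\lfloor d/2\rfloor$. If $d$ is odd, first evaluate the last mode at a fixed nonzero vector. Flatten the remaining $2e$ modes into an $m^e\times m^e$ matrix. Then $\mr(M)=m^e$. A two-slice has a linear factor in at least one of these $2e$ modes, so $\rho(M)\leq m^{e-1}$.
\end{remark}

\begin{remark}\label{rem:cactus}
The cactus barrier does not explain Theorem~\ref{thm:main}. Let $\F$ be algebraically closed and $d\geq4$. The two-slices for a pair $i,j$ are parametrized by the Segre variety $\mathbb PV_i\times\mathbb PV_j\times\mathbb P(\bigotimes_{\ell\neq i,j}V_\ell)$. The image in $\mathbb P(V_i\otimes V_j)$ of a subscheme of length $r$ spans a vector space of dimension at most $r$. So every tensor in the span of the subscheme is a sum of $r$ products of a $2$-tensor and a $(d-2)$-tensor. Sums of $r$ such products, over any choice of pairs, form finitely many families with $r(m^2+m^{d-2})$ parameters each. They therefore lie in a hypersurface of $(\F^m)^{\otimes d}$ when $r<m^2/2$. Hence the generic two-slice rank is at least $m^2/2$ even if points are replaced by finite schemes.
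\end{remark}

\section{Multiplicative Complexity and Nonlinear Methods}\label{sect:circuits}

This section proves Theorem~\ref{thm:circuits}. As in~\cite{BKW}, $L(f)$ is the least number of multiplications in a division-free computation of $f$ in which linear combinations are free. In particular,
\begin{equation}\label{eq:subadd}
L(g+tu)\leq L(g)+L(u)\qquad\text{for all $t\in\F$.}
\end{equation}

We use Schur complements as follows. Let $G(t)$ be a matrix over $\F[t]$ with $\rk G(0)=r$. Change bases over $\F$ so that $G(0)$ has the identity $I_r$ as its upper left block and zeros elsewhere. The upper left block $G_{11}(t)$ is then invertible over $\F[[t]]$, and over the fraction field we have
\begin{equation}\label{eq:schur}
\rk G(t)=r+\rk\Sigma(t)\,,\qquad\text{where}\quad\Sigma=G_{22}-G_{21}G_{11}^{-1}G_{12}\,.
\end{equation}
This rank is attained at all but finitely many values $t\in\F$.

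\subsection*{A Constant Fraction for Linear Maps}

\begin{lemma}[Sums of few two-slices]\label{lem:greedy}
Let $\F$ be infinite, and let $M$ be a linear matrix-valued map on the $d$-tensors in $q$ indeterminates, where $d\geq3$. Then some $g$ satisfies $R_{d-2,1,1}(g)\leq5q$ and $\rk M(g)\geq\mr(M)/4$.
\end{lemma}

\begin{proof}
Let $\mu=\mr(M)$ and start with $g=0$. Suppose that $\rk M(g)<\mu/4$. Let $\bar M$ be the quotient of $M$ by the column space and the row space of $M(g)$. By \eqref{eq:quotient} we have $\mr(\bar M)>\mu/2$. By Theorem~\ref{thm:main}, some two-slice $u$ has $\rk\bar M(u)>\mu/(20q)$.

The Schur complement of $M(g+tu)$ is $t\bar M(u)+O(t^2)$, so its rank is at least $\rk\bar M(u)$. By \eqref{eq:schur}, replacing $g$ with $g+tu$ for a suitable $t\in\F$ raises the rank by more than $\mu/(20q)$. We reach $\mu/4$ after at most $5q$ steps.
\end{proof}

\begin{lemma}[Small circuits attain a constant fraction]\label{lem:fraction}
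Let $\F$ be infinite, and let $M$ be a linear matrix-valued map on the $d$-tensors in $q$ indeterminates, where $d\geq2$. Then some $d$-tensor $g$ satisfies
\[
L(g)\leq7^dq\qquad\text{and}\qquad\rk M(g)\geq(2d^2)^{-d}\cdot\mr(M)\,.
\]
\end{lemma}

\begin{proof}
We use induction on $d$. For $d=2$, every tensor has $L(g)\leq q$. For $d\geq3$, group the two-slices from Lemma~\ref{lem:greedy} by the pair of modes that contains their linear factors. There are at most $d^2/2$ groups. So for some pair $i,j$ there are $\alpha_s\in V_i$, $\beta_s\in V_j$, and tensors $g_s$ in the other modes with
\[
\rk M\Bigl(\sum_{s\in[5q]}\alpha_s\beta_sg_s\Bigr)\geq\frac{\mr(M)}{2d^2}\,,
\]
where we pad the sum with zeros if needed.

Replace the modes $i$ and $j$ by a single new mode $Y_1,\ldots,Y_{5q}$. This gives a space of $(d-1)$-tensors in at most $6q$ indeterminates. The substitution $\sigma\colon Y_s\mapsto\alpha_s\beta_s$ maps it linearly to the $d$-tensors, and evaluating at $\sum_sY_sg_s$ shows that $\mr(M\circ\sigma)\geq\mr(M)/(2d^2)$. The inductive hypothesis for $M\circ\sigma$ gives a $(d-1)$-tensor $u$ such that $g=\sigma(u)$ satisfies the rank bound. Finally,
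\[
L(g)\leq L(u)+5q\leq7^{d-1}\cdot6q+5q\leq7^dq\,.\qedhere
\]
\end{proof}

\subsection*{Polynomial Entries and Almost Full Rank}

For the rest of the section, $\F$ has characteristic zero and all tensors lie in $(\F^m)^{\otimes d}$. Put $s=7^ddm$ and $c=(2d^2)^{-d}$.

\begin{lemma}[Homogeneous entries]\label{lem:homogeneous}
Let $H$ be a matrix whose entries are homogeneous polynomials of degree $j\geq1$ in the coefficients of a tensor. Then some $v$ satisfies $L(v)\leq js$ and $\rk H(v)\geq(c/2)^j\cdot\mr(H)$.
\end{lemma}

\begin{proof}
Let $\tilde H$ be the symmetric $j$-linear map with $\tilde H(f,\ldots,f)=H(f)$, and start from an $f$ at which $H$ has maximum rank. Apply Lemma~\ref{lem:fraction} to each argument of $\tilde H$ in turn, keeping the others fixed. This gives $v_1,\ldots,v_j$ with $L(v_i)\leq s$ and $\rk\tilde H(v_1,\ldots,v_j)\geq c^j\mr(H)$. By polarization,
\[
j!\,\tilde H(v_1,\ldots,v_j)=\sum_{I\subseteq[j]}(-1)^{j-|I|}H\Bigl(\sum_{i\in I}v_i\Bigr)\,,
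\]
so one of the $2^j$ tensors $v=\sum_{i\in I}v_i$ has the required rank.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circuits}]
Let $\mu=\mr(M)$, and set
\[
J=\lceil2k/\varepsilon\rceil\qquad\text{and}\qquad\delta=\frac{\varepsilon\,(c/2)^J}{2J(J+1)}\,.
\]
We claim that whenever $r=\rk M(g)<(1-\varepsilon)\mu$, there is a tensor $g'$ with $L(g')\leq L(g)+Js$ and $\rk M(g')\geq r+\delta\mu$. Starting from $g=0$ and applying the claim at most $\lceil1/\delta\rceil$ times then proves the theorem for tensors, with $C=\lceil1/\delta\rceil J\,7^dd$.

Choose bases as in \eqref{eq:schur} for the matrix $M(g)$. The Schur complement of $M(g+u)$ is a matrix of power series in the coefficients of $u$, with no constant term. Thus the Schur complement of $G(t)=M(g+tu)$ has the form
\[
\Sigma_u(t)=\sum_{j\geq1}t^jH_j(u)\,,
\]
where the entries of $H_j$ are homogeneous of degree $j$ and do not depend on $t$.

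We first show that some $H_j$ with $j\leq J$ has large rank. Take $u=f-g$, where $\rk M(f)=\mu$. Then $G(t)$ has rank $\mu$, so $\Sigma_u(t)$ has rank $e=\mu-r>\varepsilon\mu$. Let $\Delta$ be a nonzero $e\times e$ minor of $\Sigma_u(t)$. The product $\Delta\cdot\det G_{11}$ is a $\mu\times\mu$ minor of $G(t)$, and hence a nonzero polynomial of degree at most $k\mu$. So $\Delta$ vanishes to order at most $k\mu$ at $t=0$.

On the other hand, let $p=\sum_{j\leq J}\rk H_j(u)$. The matrix $\Sigma_u(t)$ is the sum of a matrix of rank at most $p$ and a matrix divisible by $t^{J+1}$. Expand $\Delta$ by multilinearity in its columns. Every term that takes more than $p$ columns from the first summand is zero, so $\Delta$ vanishes to order at least $(J+1)(e-p)$. It follows that $e-p\leq k\mu/(J+1)\leq\varepsilon\mu/2$, and so $p\geq\varepsilon\mu/2$. Hence $\mr(H_j)\geq\varepsilon\mu/(2J)$ for some $j\leq J$.

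By Lemma~\ref{lem:homogeneous}, some $v$ with $L(v)\leq Js$ satisfies $\rk H_j(v)\geq(J+1)\delta\mu$. Let $w=\rk\Sigma_v(t)$. Since $\F[[t]]$ is a principal ideal domain, $\Sigma_v(t)$ is a product of two matrices over $\F[[t]]$ with inner dimension $w$. Its coefficient $H_j(v)$ is therefore a sum of $j+1$ matrices of rank at most $w$, which gives $w\geq\delta\mu$. By \eqref{eq:subadd} and \eqref{eq:schur}, the claim holds with $g'=g+tv$ for a suitable $t\in\F$.

For forms, compose $M$ with the map $(\F^m)^{\otimes d}\to\F[X_1,\ldots,X_m]_d$ that identifies the indeterminates of all the modes. This map is linear and onto, and it does not increase $L$.
\end{proof}

\begin{remark}\label{rem:necessary}
The bound $Cm$ has the right order. For the flattening in Remark~\ref{rem:tight}, any $g$ with $\rk M(g)\geq(1-\varepsilon)\mr(M)$ has two-slice rank at least $(1-\varepsilon)m$, so $L(g)=\Omega(m)$ by Theorem~\ref{thm:bkw}.

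The two restrictions are also needed. Fix $d$ and $C$. By Theorem~\ref{thm:bkw}, the tensors with $L(g)\leq Cm$ lie in finitely many families with $O(m^{d-1})$ parameters each. For large $m$, some nonzero polynomial $\varphi$ therefore vanishes on all of them. The $1\times1$ matrix $(\varphi)$ shows that $C$ cannot be independent of $k$. Moreover, $\varphi$ is the determinant of a matrix with affine entries~\cite{Valiant}, so the statement fails for $\varepsilon=0$ even when $k=1$.
\end{remark}

\section{NP-Hardness of Two-Slice Strength for Cubics}\label{sect:hard}

In this section $\F$ is an arbitrary field. We prove Theorem~\ref{thm:chow} by a reduction from a matrix completion problem. A matrix $K\in\F^{n\times n}$ \emph{fits} a graph $G$ on $[n]$ if all its diagonal entries are $1$ and $K_{i,j}=0$ whenever $i\neq j$ are nonadjacent. Peeters~\cite{Peeters} showed that, over every field, it is NP-hard to decide whether a given graph is fitted by a matrix of rank at most three. (Requiring the diagonal entries only to be nonzero gives the same problem, by scaling the rows.)

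\begin{lemma}[Substitution for Chow rank]\label{lem:subst}
Let $f$ be a cubic form, and let $p_1,\ldots,p_k$ be linearly independent products of two linear forms, all in a common set of indeterminates. Let $Z_1,\ldots,Z_k$ be new indeterminates. Then
\[
S_{1,1,1}\Bigl(f+\sum_{i\in[k]}Z_ip_i\Bigr)=k+\min_{\ell_1,\ldots,\ell_k}S_{1,1,1}\Bigl(f+\sum_{i\in[k]}\ell_ip_i\Bigr)\,,
\]
where the $\ell_i$ range over the linear forms in the original indeterminates.
\end{lemma}

\begin{proof}
For the upper bound, add the $k$ products $(Z_i-\ell_i)p_i$ to a decomposition of $f+\sum_i\ell_ip_i$. For the lower bound, take a shortest decomposition of $f+\sum_iZ_ip_i$ and eliminate $Z_1,\ldots,Z_k$ in order. After $Z_1,\ldots,Z_{i-1}$ have been replaced by linear forms in the remaining indeterminates, the coefficient of $Z_i$ is $p_i$ plus a linear combination of $p_1,\ldots,p_{i-1}$, which is nonzero. So some remaining summand has a linear factor that involves $Z_i$. Substitute for $Z_i$ the linear form that makes this factor zero, and delete the summand. After $k$ steps we have deleted $k$ summands, and the others sum to $f+\sum_i\ell_ip_i$ for some $\ell_1,\ldots,\ell_k$.
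\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chow}]
Given a graph $G$ on $[n]$, let $E$ be the set of ordered pairs of adjacent vertices, and put
\[
f_G=W\sum_{i\in[n]}X_iY_i+\sum_{(i,j)\in E}Z_{i,j}X_iY_j\,.
\]
We show that $S_{1,1,1}(f_G)\leq|E|+3$ if and only if a matrix of rank at most three fits $G$. By Lemma~\ref{lem:subst}, the first condition holds if and only if, for some linear forms $\ell_{i,j}$ in $W,X,Y$, the cubic
\[
g=W\sum_{i\in[n]}X_iY_i+\sum_{(i,j)\in E}\ell_{i,j}X_iY_j
\]
is a sum of three products of linear forms. If $K$ fits $G$ and has rank at most three, then $\ell_{i,j}=K_{i,j}W$ gives $g=W\cdot X^{\mathsf T}KY$, which is such a sum.

Conversely, suppose that $g=\sum_{s\in[3]}\alpha_s\beta_s\gamma_s$. We can write $g=W\cdot Q+g_0$, where $g_0$ does not involve $W$ and $Q=X^{\mathsf T}KY$ for a matrix $K$ that fits $G$. The polar form $Q(u+v)-Q(u)-Q(v)$ has rank $2\rk K$ in every characteristic. Assume for a contradiction that $\rk K\geq4$.

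Let $N$ be the space of vectors on which all nine linear forms vanish. The polynomial $g$ is invariant under translation along $N$, and hence so is its coefficient $Q$ at $W$. Therefore $N$ is contained in the space of vectors whose $(X,Y)$-part lies in the kernel of the polar form. That space has codimension $2\rk K\geq8$. It contains the coordinate vector of $W$, which is not in $N$ because $g$ depends on $W$. Thus $N$ has codimension at least nine, and the nine forms are linearly independent.

Let $a_s,b_s,c_s$ be the coefficients of $W$ in $\alpha_s,\beta_s,\gamma_s$. Replace $W$ by $W+t$ in $g$ and take the coefficient of $t^2$. Since $g$ has degree one in $W$, we obtain
\[
\sum_{s\in[3]}\bigl(b_sc_s\alpha_s+a_sc_s\beta_s+a_sb_s\gamma_s\bigr)=0\,.
\]
By independence, $b_sc_s=a_sc_s=a_sb_s=0$ for every $s$, so at most one factor of each summand involves $W$. But then $Q$ is a sum of three products of two linear forms, and its polar form has rank at most six. This contradicts $\rk K\geq4$.
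\end{proof}

\end{document}
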